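# When dissimilar covariances help: minimax transfer learning for functional linear regression with contaminated curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory of transfer learning (TL) for scalar-on-function regression favors sources whose covariance functions match that of the target. It treats the error from imperfectly recorded curves as a cost that sources cannot reduce. We show that differences among covariance functions can reduce this error, and we determine by how much. We consider datasets of equal size whose periodic curves have comparable covariances and are recorded on one regular grid, with white noise and an additional error curve of unknown covariance. The slopes and the error-curve covariances agree across datasets up to a tolerance. The covariances of the predictors differ by a prescribed order at every frequency. Under fourth-moment and smoothness conditions, we find the minimax risk up to constant factors, jointly in the sample size, the number of sources, the grid size, the error levels, the tolerance and the covariance dissimilarity. Equal covariances are the worst case. Unequal ones can remove the bias due to the error curve and, when the differences are smoother than the covariances themselves, improve the exponent of the grid error. A control-variates estimator attains the rate from summary statistics without knowing the dissimilarity.

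## 1 Introduction

Functional datasets are often small, and their curves are rarely seen exactly. A wearable monitor, for example, samples a trajectory at finitely many times and adds both rapid noise and slow drift. When several clinics use the same monitor, combining their data reduces sampling variability. The distortion caused by the monitor is shared by all clinics, so averaging leaves it in place.

Transfer learning (TL) studies how source datasets should be combined with a target dataset. Offset TL fits the sources and then corrects the fit on the target (Bastani, 2021; Li et al., 2022). Lin and Reimherr (2024) develop it for scalar-on-function regression (SoFR) with fully observed curves. The control-variates (CVS) method instead adjusts the target estimator by contrasts between datasets, and needs only summary statistics (Ding et al., 2024). Yang and Zhou (2026) bring CVS to SoFR with noisy observations at $J$ grid points. Their bounds contain a smoothing error, at best of order $J^{-4/5}$, that does not involve the sources. They also contain a factor that penalizes disagreement among covariance functions.

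For a single dataset, the effects of discrete sampling and independent noise have been studied by Li and Hsing (2007), Crambes et al. (2009) and Sphabmixay (2026). Minimax rates are given by Yan and Yao (2026a) and, for trigonometric eigenfunctions, by Cai and Li (see the account in Yan and Yao, 2026b). Correlated errors are harder, because an error curve with unstructured covariance cannot be separated from the predictor (Cai et al., 2026). Available remedies restrict that covariance (Chakraborty and Panaretos, 2017) or require an observed instrument (Florens and Van Bellegem, 2015).

This work asks whether sources can reduce the smoothing error itself, and what role covariance similarity then plays. The basic identification idea is known for finite-dimensional regressors: changes in their second moments can serve as instruments (Rigobon, 2003; Lewbel, 2012). The closest version is the causal Dantzig of Rothenhäusler et al. (2019), which differences normal equations across environments. We use that idea and make three contributions.

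First, we determine the minimax risk of the functional problem under conditions C1–C4 of Section 4, with no logarithmic gap. It is of order
$$\mathcal S+\min(\mathcal F,\mathcal H).$$
Here $\mathcal S$ is a sampling error of the usual TL form, and $\mathcal F$ is the error that remains with unlimited data when all covariances are equal. The new quantity $\mathcal H$ is the cost of estimating the slope from covariance differences.

Second, we show that such differences help even without measurement error. When they are smoother than the covariances, a source with the same slope, recorded on the *same* grid as the target, improves the power of $J$ in the limiting risk.

Third, we quantify the value of many small sources. With $K$ sources of size $n$, a common slope and a common error-curve covariance, the dissimilarity needed for consistency is of order $n^{-1/2}K^{-1/4}$. For bounded $n$, a different nonparametric exponent appears.

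Section 2 describes the model, and Section 3 constructs the estimator. Section 4 gives the upper and lower bounds, which Section 5 evaluates in two examples. Section 6 discusses limitations. All proofs are in the appendix.

## 2 Problem formulation

There are a target dataset $\mathcal D^{(0)}$ and $K\ge1$ source datasets $\mathcal D^{(1)},\dots,\mathcal D^{(K)}$. They are independent, and each consists of $n\ge2$ independent and identically distributed subjects. Put $N=(K+1)n$. For a subject of $\mathcal D^{(k)}$ we observe
$$Y=\langle X,\beta^{(k)}\rangle_{L^2}+\varepsilon,\qquad Z_j=X(t_j)+U(t_j)+\epsilon_j,\quad j=1,\dots,J, \tag{1}$$
where $t_j=j/J$ and $J$ is even. All variables have mean zero. The $\epsilon_j$ are uncorrelated errors, and $U$ is an error curve. The case $U=0$ is the observation model of Yang and Zhou (2026), written on the circle.

Let $\phi_1=1$, $\phi_{2f}(t)=\sqrt2\cos 2\pi ft$ and $\phi_{2f+1}(t)=\sqrt2\sin2\pi ft$. Fix $\alpha>1/2$ and $\nu>1/2$, which describe the smoothness of the curves and of the slopes, and let $r=\alpha+\nu$. Write
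$$X=\sum_{m\ge1} m^{-\alpha}x_m\phi_m,\qquad U=\sum_{m\ge1} m^{-\alpha}u_m\phi_m,\qquad \theta^{(k)}_m=m^{-\alpha}\langle\beta^{(k)},\phi_m\rangle_{L^2}.$$
Then $\langle X,\beta^{(k)}\rangle_{L^2}=x^\top\theta^{(k)}$. In $\mathcal D^{(k)}$, the sequences $x$ and $u$ have unknown covariances $\Omega_k$ and $\Gamma_k$. These are bounded operators on $\ell^2$, so both series converge in mean square at every $t$. They need not be diagonal or commute.

For a sequence $v$, let $\|v\|_s^2=\sum_m m^{2s}v_m^2$ and $|v|=\|v\|_0$. For an operator, $\|\cdot\|$ is the spectral norm. We write $e_m$ for the $m$th unit vector and $\Pi_d$ for the projection onto the first $d$ coordinates, whose range we identify with $\mathbb R^d$.

The parameter of interest is $\theta=\theta^{(0)}$, and the loss is $|\hat\theta-\theta|^2$. Under C2 below, this is within a constant factor of the excess prediction error ${\rm E}\langle X,\hat\beta-\beta^{(0)}\rangle_{L^2}^2$ for a new target curve $X$.

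Finally, for tuples of vectors $f=(f_0,\dots,f_K)$ and $g=(g_0,\dots,g_K)$ with averages $\bar f$ and $\bar g$, define
$$\langle f,g\rangle_*=\frac1K\sum_{k=0}^K(f_k-\bar f)^\top(g_k-\bar g),\qquad \|f\|_*^2=\langle f,f\rangle_*.$$
This seminorm measures variation between datasets. It vanishes on anything that they share.

## 3 Methodology

### 3.1 Local and pooled estimators

Fix a resolution $d\le J/4$. For each subject, compute $z,w\in\mathbb R^d$ by
$$z_m=\frac{2m^\alpha}{J}\sum_{j\text{ even}}Z_j\phi_m(t_j),\qquad w_m=\frac{2m^\alpha}{J}\sum_{j\text{ odd}}Z_j\phi_m(t_j).$$
Since the two sums use disjoint grid points, the variances of the $\epsilon_j$ do not enter ${\rm E}(wz^\top)$.

Take two disjoint halves of each dataset, of size $\lfloor n/2\rfloor$. For $c\in\mathbb R^d$, let $g_{k,1}(c)$ and $g_{k,2}(c)$ be the averages of $w(Y-z^\top c)$ over the two halves of $\mathcal D^{(k)}$. Let $g_k=(g_{k,1}+g_{k,2})/2$. With $\Theta_d=\{c\in\mathbb R^d:\|c\|_r\le1\}$, the local and pooled estimators are
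$$\hat c_{L,d}\in\arg\min_{c\in\Theta_d}|g_0(c)|,\qquad \hat c_{P,d}\in\arg\min_{c\in\Theta_d}\Big|\sum_{k=0}^Kg_k(c)\Big|. \tag{2}$$
Both are biased by the error curve and by the grid.

### 3.2 Control variates for the bias

Suppose for a moment that the slopes coincide and that $\Gamma_k=\Gamma$, and ignore the grid and the truncation. Then
$${\rm E}g_k(c)=\Omega_k(\theta-c)-\Gamma c.$$
At $c=\theta$, every dataset has the same bias. The contrasts $g_k(\theta)-g_l(\theta)$ are therefore control variates with known mean zero.

Minimizing their squared norms would introduce a new bias, equal to their variance, which does not decrease with $K$. As in split-sample instrumental regression (Angrist and Krueger, 1995), we multiply independent copies instead:
$$\hat c_{C,d}\in\arg\min_{c\in\Theta_d}\big\langle (g_{k,1}(c))_k,\,(g_{k,2}(c))_k\big\rangle_*. \tag{3}$$
The criterion is quadratic and possibly nonconvex. Minimizing it over an ellipsoid is a trust-region subproblem, which can be solved globally (Moré and Sorensen, 1983).

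**Remark 1.** Estimator (3) has a population counterpart in the usual CVS form. In the simplified setting above, put $\Sigma_k=\Omega_k+\Gamma$. The local least-squares coefficients are $c^{(k)}=\Sigma_k^{-1}\Omega_k\theta$. If $\Sigma_1-\Sigma_0$ is invertible, then
$$\theta=c^{(0)}-(\Sigma_1-\Sigma_0)^{-1}\Sigma_1\,(c^{(0)}-c^{(1)}).$$
The variance-minimizing coefficient of Yang and Zhou (2026) averages the local estimators. This coefficient extrapolates beyond them, and it exists only if the covariances differ.

### 3.3 Combining the estimators

Let $\sigma$, $\tau$ and $h$ be the bounds on the white noise, the error curve and the disagreement between datasets in C1–C3 below. Define
$$\omega_d=1+\frac{\sigma^2d^{2\alpha}}J,\qquad S(d)=\frac{d\omega_d}N+\min\Big(h^2,\frac{d\omega_d}n\Big).$$
For a positive nondecreasing function $f$, let $d_f$ be the smallest integer $d\ge1$ with $f(d)\ge d^{-2r}$. Set $A=3A_0$, where $A_0$ is the constant in Proposition 1.

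**Algorithm 1.**

1. Each dataset reports the averages of $wY$ and $wz^\top$ over its two halves, at resolution $\lfloor J/A\rfloor$.
2. Let $d_1=\min(d_S,\lfloor J/A\rfloor)$. Put $\check\theta=\hat c_{P,d_1}$ if $h^2\le d_1\omega_{d_1}/n$, and $\check\theta=\hat c_{L,d_1}$ otherwise.
3. Compute $\hat c_{C,d}$ for the dyadic resolutions $d=1,2,4,\ldots\le J/A$. Let $\hat d$ be the largest of them such that $|\hat c_{C,\hat d}-\hat c_{C,d}|\le2Ad^{-r}$ for every dyadic $d\le\hat d$.
4. Return the projection $\hat\theta$ of $\hat c_{C,\hat d}$ onto the ball with center $\check\theta$ and radius $A(\tau+J^{-\alpha})$. The estimated slope is $\hat\beta=\sum_mm^\alpha\hat\theta_m\phi_m$.

## 4 Theoretical results

We use four conditions. C1 is a moment condition. C2 makes the covariances comparable, with eigenvalues of order $m^{-2\alpha}$, and places the slopes in a Sobolev ball of order $\nu$. C3 bounds the failure of the invariance used in Section 3.2. C4 says that the relative differences among the covariances have size $\eta m^{-\gamma}$ at frequency $m$. It is a link condition of the kind used in nonparametric instrumental regression (Blundell et al., 2007; Chen and Reiss, 2011). When $\eta=0$, it says that the covariances are equal.

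Let $\kappa\ge1$, $\sigma,\tau,\eta\in[0,1]$ and $h,\gamma\ge0$.

- **C1.** In every dataset, $x,u,\varepsilon,\epsilon_1,\dots,\epsilon_J$ are mutually uncorrelated, ${\rm var}(\varepsilon)\le\kappa$ and ${\rm var}(\epsilon_j)\le\sigma^2$. Every linear combination $\ell$ of their coordinates satisfies ${\rm E}\ell^4\le\kappa({\rm E}\ell^2)^2$.
- **C2.** For every $k$, $\kappa^{-1}I\preceq\Omega_k\preceq\kappa I$, $\Gamma_k\preceq\tau I$ and $\|\theta^{(k)}\|_r\le1$.
- **C3.** For every $k$, $|\theta^{(k)}-\theta|\le h$ and $\|\Gamma_k-\Gamma_0\|\le h$.
- **C4.** For every $d\ge1$ and $v\in\mathbb R^d$,
$$\eta\|v\|_{-\gamma}\le\|(\Pi_d\Omega_kv)_k\|_*\le\kappa\eta\|v\|_{-\gamma}.$$

Put $\eta_d=\eta d^{-\gamma}$ and $H=H_1+H_2$, where
$$H_1(d)=\frac{d\omega_d}{N\eta_d^2}+\frac{d^2\omega_d^3}{Nn\eta_d^4},\qquad H_2(d)=\frac{h^2}{\eta_d^2}+J^{-2\alpha}\Big(\frac{2d}J\Big)^{2\gamma}.$$
If $\eta=0$, set $H=\infty$. We first bound the three estimators at a fixed resolution.

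**Proposition 1.** *Assume C1–C4. There is $A_0\ge4$, depending only on $\alpha,\nu,\kappa$, such that for every $d\le J/A_0$,*
$$|\hat c_{L,d}-\theta|\le A_0(d^{-r}+\tau+J^{-\alpha}+W_{L,d}),$$
$$|\hat c_{P,d}-\theta|\le A_0(d^{-r}+\tau+J^{-\alpha}+h+W_{P,d}),$$
*and, if $\eta>0$,*
$$|\hat c_{C,d}-\theta|\le A_0\{d^{-r}+H_2(d)^{1/2}+W_{C,d}\}.$$
*The nonnegative random terms satisfy ${\rm E}W_{L,d}^2\le d\omega_d/n$, ${\rm E}W_{P,d}^2\le d\omega_d/N$ and ${\rm E}W_{C,d}^2\le H_1(d)$.*

The last bound does not involve $\tau$. The main result shows that the three bounds together give the minimax risk. Define
$$\mathcal S=d_S^{-2r},\qquad \mathcal F=\tau^2+J^{-2\alpha},\qquad \mathcal H=d_H^{-2r}.$$
Let $\mathcal P$ be the class of models (1) satisfying C1–C4, and let
$$\mathcal R=\inf_{\tilde\theta}\sup_{\mathcal P}{\rm E}|\tilde\theta-\theta|^2.$$
The infimum is over all estimators based on the subject-level data.

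**Theorem 1.** *Fix $\alpha,\nu>1/2$ and $\gamma\ge0$. There are $\eta_0>0$ and $\kappa_0$, depending only on these, with the following property. For each $\kappa\ge\kappa_0$ there are $J_0$ and $C$ such that, for all $n\ge2$, $K\ge1$, even $J\ge J_0$, $\sigma,\tau\in[0,1]$, $h\ge0$ and $\eta\in[0,\eta_0]$:*

*(i) Algorithm 1, which uses neither $\eta$ nor $\gamma$, satisfies*
$$\sup_{\mathcal P}{\rm E}|\hat\theta-\theta|^2\le C\{\mathcal S+\min(\mathcal F,\mathcal H)\}.$$

*(ii) We have*
$$\mathcal R\ge C^{-1}\{\mathcal S+\min(\mathcal F,\mathcal H)\},$$
*even if $\mathcal P$ is restricted to Gaussian models with $\Gamma_0=\dots=\Gamma_K$.*

The restriction $\eta\le\eta_0$ excludes no fixed family of covariances, because C4 remains true when $\eta$ is decreased and $\kappa$ is increased in proportion.

The rates can be read off directly. A term $ad^p$ in $S$ or $H$ contributes $\min\{1,a^{2r/(2r+p)}\}$, and sums and minima carry over up to constants. For $\sigma=0$ and $\eta>0$, this gives
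$$\mathcal S\asymp N^{-\frac{2r}{2r+1}}+\min\big(h^2,n^{-\frac{2r}{2r+1}}\big),$$
$$\mathcal H\asymp\min\Big\{1,\ (N\eta^2)^{-\frac{2r}{2r+2\gamma+1}}+(Nn\eta^4)^{-\frac{r}{r+2\gamma+1}}+\Big(\frac h\eta\Big)^{\frac{2r}{r+\gamma}}+J^{-\frac{2r(\alpha+\gamma)}{r+\gamma}}\Big\}. \tag{4}$$

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(a) If $\eta=0$, then $\mathcal R\asymp\mathcal S+\tau^2+J^{-2\alpha}$. No value of $\eta$ gives a larger order.*

*(b) Let $\eta>0$ and $h=0$. For every $K$, $J$, $\sigma$ and $\tau$, and all sufficiently large $n$,*
$$\mathcal R\asymp J^{-2r(\alpha+\gamma)/(r+\gamma)}.$$
*The exponent $2r(\alpha+\gamma)/(r+\gamma)$ exceeds $2\alpha$ exactly when $\gamma>0$.*

*(c) Let $\tau>0$ be fixed, and let the other parameters vary with $\eta>0$. Then $\mathcal R\to0$ if and only if $J\to\infty$, $Kn^2\eta^4\to\infty$ and $h/\eta\to0$.*

*(d) Let $\tau,\eta>0$ be fixed and $\gamma=h=\sigma=0$. Then*
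$$\mathcal R\asymp N^{-2r/(2r+1)}+(Nn)^{-r/(r+1)}+J^{-2\alpha}.$$
*The first term dominates the second exactly when $K\lesssim n^{2r}$.*

**Remark 2.** The first of the four terms in (4) is the rate of an inverse problem with a known operator. The second is the cost of learning a $d\times d$ covariance difference separately in each dataset. The third shows how a failure of invariance is amplified. The fourth arises because the grid error of the shared covariance cancels in (3), leaving only the grid error of the differences.

The condition $Kn^2\eta^4\to\infty$ is the counterpart of the threshold for many weak instruments in parametric models (Chao and Swanson, 2005; Mikusheva and Sun, 2022). For large $K$, it allows covariance differences far below the sampling error $n^{-1/2}$ of any one dataset.

## 5 Illustration

We evaluate Theorem 1 for classes containing two familiar designs. These are calculations from the theorem, not simulations. In both, $K$ is fixed, $h=0$, $\alpha=1$ and $\nu=2$.

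### 5.1 Proportional covariances

In the simulations of Yang and Zhou (2026), the source covariance is a multiple of an Ornstein–Uhlenbeck target covariance. Consider the periodic version of this design, with a common error curve of fixed size $\tau>0$.

If the multiple is one, then $\eta=0$, and the minimax risk of the corresponding class stays bounded away from zero. Any other fixed multiple satisfies C4 with $\eta>0$ and $\gamma=0$. The risk is then of order $n^{-6/7}+J^{-2}$ for every $\sigma\le1$. This is also its order when there is no error curve.

### 5.2 Different rates of mean reversion

Let $K=1$, and let the two covariances have eigenvalues $(a_k^2+f^2)^{-1}$ at frequency $f$, where $0<a_0<a_1$. These are periodic Ornstein–Uhlenbeck processes with the same local variability. C4 holds with $\gamma=2$. For $\sigma=\tau=0$,
$$\mathcal R\asymp n^{-6/7}+\min\big(J^{-2},\ n^{-6/11}+J^{-18/5}\big).$$
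With equal covariances, the risk stops decreasing at $J^{-2}$. Here it falls below that level once $n\gg J^{11/3}$, and it eventually reaches $J^{-18/5}$.

## 6 Conclusion and discussion

Within the class studied here, smoothing error and covariance similarity act together. A source with the target's covariance reduces sampling variability and reproduces the target's bias. A source with a different but comparable covariance also carries information about that bias. Theorem 1 determines how much of this information can be used, and shows that second-moment summaries suffice.

The theorem assumes periodic curves, equal sample sizes, a common regular grid and a two-sided link condition in every direction. It does not cover covariances whose ratio grows with frequency, which Yang and Zhou (2026) allow. Algorithm 1 adapts to $\eta$ and $\gamma$, but it uses $\alpha,\nu,\kappa,\sigma,\tau$ and $h$. The loss concerns the slope of the latent curve, and prediction from a new contaminated curve incurs a further error of its own. Finally, the use of summaries is not a formal privacy guarantee.

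## Appendix A. Technical details

### A.1 Notation

In Lemmas 1 and 2 and the proof of Proposition 1, $C$ denotes constants depending only on $\alpha,\nu,\kappa$. In the proof of Theorem 1(i), it may also depend on $\gamma$. In the lower bound, it depends only on $\alpha,\nu,\gamma$. We put $\omega_0=1$.

For the lower bound, let
$$D={\rm diag}(m^{-\gamma}),\qquad a=\sqrt2\,(2J)^{-\alpha},\qquad L=\Pi_{J/2}+ae_1e_{2J}^\top.$$
The last term records that $\phi_{2J}=\sqrt2\,\phi_1$ on the grid. For $\Delta$ supported on $\{2,\dots,J/2\}$, put
$$\theta_\Delta=\tfrac12e_1+\Delta,\qquad T_\Delta=I+\frac2a(e_{2J}-ae_1)\Delta^\top.$$
Direct multiplication gives
$$LT_\Delta=L,\qquad T_\Delta^\top\theta_\Delta=\tfrac12e_1. \tag{S1}$$

Fix $s_0,\dots,s_K\in\{-1,0,1\}$ with sum zero and at most one zero entry. Then $1\le K^{-1}\sum_ks_k^2\le2$.

### A.2 A random family of covariances

Given $d$, let $I_1=\{d+1,\dots,5d\}$, $I_2=\{5d+1,\dots,6d\}$ and $p=4d$. Let $G_0,\dots,G_K$ be independent $d\times p$ matrices with independent $N(0,1/p)$ entries. Given nonrandom diagonal $p\times p$ matrices $V_k\succeq I/2$ and a constant $\lambda\ge1$, put
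$$b=\lambda\eta_d,\qquad \bar t_k=p^{-1}{\rm tr}(V_k^{-1}),\qquad Q_k=G_kV_k^{-1}G_k^\top-\bar t_kI.$$
Define a block-diagonal operator $E_k$ as follows. Outside $I_1\cup I_2$, it equals $\lambda\eta s_kD$. On $I_1\cup I_2$, it equals
$$b\begin{pmatrix}s_kD_1&G_k^\top\\ G_k&bQ_k\end{pmatrix},\qquad D_1={\rm diag}\{(m/d)^{-\gamma}:m\in I_1\}. \tag{S2}$$

A Gaussian prior on first-stage coefficients also appears in Chamberlain and Imbens (2004). Here the block $Q_k$ serves two purposes: it allows $G_k$ to be integrated out exactly, and it keeps the prior mean of the observed covariance free of the slope perturbation.

### A.3 Lemmas

**Lemma 1.** *Assume C1 and C2, and let $d\le J/4$. Then $z=L_z(x+u)+\epsilon_z$ and $w=L_w(x+u)+\epsilon_w$. Here $\epsilon_z$ and $\epsilon_w$ are linear in $(\epsilon_j)$ and uncorrelated with each other, $L_z=\Pi_d+R_z$ and $L_w=\Pi_d+R_w$. For $R\in\{R_z,R_w\}$ and $v\in\mathbb R^d$, the sequence $R^\top v$ is supported on indices above $J/2$, and*
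$$|R^\top v|\le CJ^{-\alpha}\|v\|_\alpha,\qquad {\rm E}(v^\top z)^2+{\rm E}(v^\top w)^2\le C\sum_m\omega_mv_m^2.$$
*In particular, $\|R\|\le C(d/J)^\alpha$.*

**Lemma 2.** *Let $\zeta_0,\dots,\zeta_d$ be random elements of a Hilbert space with ${\rm E}\|\zeta_m\|^2\le B\omega_m$. Then*
$${\rm E}\sup_{c\in\Theta_d}\Big\|\zeta_0+\sum_{m=1}^dc_m\zeta_m\Big\|^2\le CB.$$

**Lemma 3** (Assouad's lemma with Pinsker's inequality; Tsybakov, 2009, Chapter 2). *Let $P_\Delta$, $\Delta\in\{\pm\delta/\sqrt d\}^d$, be probability measures. Suppose that their Kullback–Leibler divergence is at most $1/2$ whenever the indices differ in one sign. Then every estimator satisfies $2^{-d}\sum_\Delta{\rm E}_\Delta|\hat\Delta-\Delta|^2\ge\delta^2/4$.*

**Lemma 4** (Davidson and Szarek, 2001, Theorem II.13). *Consider an $l\times m$ matrix with independent standard normal entries, and let $t>0$. Its largest singular value exceeds $\sqrt l+\sqrt m+t$ with probability at most $e^{-t^2/2}$. If $l\ge m$, its smallest singular value is below $\sqrt l-\sqrt m-t$ with probability at most $e^{-t^2/2}$.*

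**Lemma 5.** *There is $\delta_1>0$, depending only on $\alpha$, with the following property. Let $\Delta$ be supported on $\{2,\dots,J/2\}$, with $|\Delta|\le\delta_1(\tau+J^{-\alpha})$. Then there are symmetric $B_\Delta$ and $\Gamma_\Delta$ such that $\|B_\Delta-I\|\le1/4$, $0\preceq\Gamma_\Delta\preceq\tau\Pi_{J/2}$, the range of $B_\Delta-I$ lies in ${\rm span}(e_1,\Delta,e_{2J})$, and*
$$LB_\Delta L^\top+\Gamma_\Delta=LL^\top+\tfrac\tau2\Pi_{J/2},\qquad LB_\Delta\theta_\Delta=\tfrac12e_1,\qquad\theta_\Delta^\top B_\Delta\theta_\Delta=\tfrac14.$$

**Lemma 6.** *There are $\lambda\ge1$, $\eta_0\in(0,1/(24\lambda)]$ and $\kappa_0$, depending only on $\gamma$, such that the following holds for $0<\eta\le\eta_0$ and $\kappa\ge\kappa_0$. Outside an event of probability at most*
$$\tfrac1{64}+3e^{-d/8}+(K+1)e^{-d/(128b^2)}, \tag{S3}$$
*the operators of Section A.2 satisfy $\max_k\|E_k\|\le1/4$, and C4 holds for $\Omega_k=B+E_k$ whenever $B$ does not depend on $k$.*

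### A.4 Proofs

**Proof of Lemma 1.** For every trigonometric polynomial $g$,
$$\frac2J\sum_jg(t_j)=\int_0^1g(t)\,{\rm d}t+2\sum_{l\ge1}(\pm1)^l\int_0^1g(t)\cos(\pi lJt)\,{\rm d}t,$$
with the plus sign for the sum over even $j$ and the minus sign for odd $j$. Let $f=\sum_{m\le d}m^\alpha v_m\phi_m$, so that $\|f\|_{L^2}=\|v\|_\alpha$. Taking $g=f\phi_m$ gives
$$(R^\top v)_m=m^{-\alpha}\sum_{l\ge1}(\pm1)^l\langle2f\cos(\pi lJ\,\cdot),\phi_m\rangle_{L^2}.$$
The $l$th function in this sum has norm at most $2\|v\|_\alpha$, and its frequencies are within $J/8$ of $lJ/2$. These frequency sets are disjoint, and the $l$th involves only indices $m>lJ/2$. Hence
$$|R^\top v|^2\le4\|v\|_\alpha^2\sum_{l\ge1}(lJ/2)^{-2\alpha}\le CJ^{-2\alpha}\|v\|_\alpha^2.$$

Taking $g=f^2$ shows that $v^\top\epsilon_z$ and $v^\top\epsilon_w$ have variance at most $2\sigma^2\|v\|_\alpha^2/J$. They involve disjoint sets of errors, so they are uncorrelated. Adding the variance due to $x+u$, which is at most $C|v|^2$, completes the proof. ∎

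**Proof of Lemma 2.** By the Cauchy–Schwarz inequality, the supremum is at most $2\|\zeta_0\|^2+2\sum_{m\ge1}m^{-2r}\|\zeta_m\|^2$. Moreover, $\sum_mm^{-2r}\omega_m\le2\sum_mm^{-2\nu}<\infty$. ∎

**Proof of Lemma 5.** Suppose first that $\tau\ge J^{-\alpha}$. Define
$$F=-\frac{\Delta\theta_\Delta^\top+\theta_\Delta\Delta^\top}{|\theta_\Delta|^2}+\frac{\Delta^\top\theta_\Delta}{|\theta_\Delta|^4}\theta_\Delta\theta_\Delta^\top.$$
Then $F\theta_\Delta=-\Delta$ and $\|F\|\le6|\Delta|\le12\delta_1\tau$. Take $B_\Delta=I+F$ and $\Gamma_\Delta=\frac\tau2\Pi_{J/2}-F$. The identities follow from $B_\Delta\theta_\Delta=e_1/2$ and $LFL^\top=F$.

Suppose next that $\tau<J^{-\alpha}$. Then $\|T_\Delta-I\|\le C\delta_1$. Take $B_\Delta=T_\Delta T_\Delta^\top$ and $\Gamma_\Delta=\frac\tau2\Pi_{J/2}$. The identities follow from (S1).

In both cases, the norm bounds hold for small $\delta_1$. ∎

**Proof of Lemma 6.** Consider the following events.

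1. For all $v_1\in\mathbb R^p$ and $v_2\in\mathbb R^d$, we have $|v_2|/4\le\|(G_k^\top v_2)_k\|_*\le2|v_2|$ and $\|(G_kv_1)_k\|_*\le2|v_1|$.
2. $K^{-1}\sum_k\|Q_k\|^2\le C_1$.
3. $b\max_k\|G_k\|\le1/8$.

An orthogonal transformation of the index $k$ replaces the $K+1$ centered matrices by $K$ independent copies of $G_0$. Event 1 thus concerns Gaussian matrices of sizes $Kp\times d$ and $Kd\times p$, with entry variance $1/(Kp)$. By Lemma 4 with $t=\sqrt{Kp}/4$, it fails with probability at most $3e^{-d/8}$.

Lemma 4 also gives $\Pr(\|G_k\|>3/2+t)\le e^{-2dt^2}$. Since $\|Q_k\|\le2\max(1,\|G_k\|^2)$, Markov's inequality shows that event 2 fails with probability at most $1/64$ for a suitable absolute $C_1$. Since $b\le1/24$, the choice $t=1/(16b)$ bounds the failure probability of event 3 by the last term of (S3).

Assume that all three events hold. Then $\|E_k\|\le1/24+1/8+1/32<1/4$.

Because $E_k$ is block diagonal, C4 can be checked block by block. It is immediate outside $I_1\cup I_2$. Let $v=(v_1,v_2)$ be supported on $I_1\cup I_2$ and on the first $d'$ coordinates. Put
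$$\mathcal N=\big\|\big(\Pi_{d'}(s_kD_1v_1+G_k^\top v_2,\ G_kv_1)\big)_k\big\|_*.$$
Event 1 gives $\mathcal N\le6|v|$.

For a lower bound, take the $*$-inner product of this tuple with $(s_k(v_1,-v_2))_k$. The terms containing $G_k$ cancel, so
$$5^{-\gamma}|v_1|^2\le\sqrt2\,\mathcal N|v|.$$
If $v_2\ne0$, then $\Pi_{d'}$ retains all of $I_1$, and event 1 gives $|v_2|/4\le\mathcal N+\sqrt2|v_1|$. In all cases, therefore,
$$|v|\le4\mathcal N+7\big(5^\gamma\sqrt2\,\mathcal N|v|\big)^{1/2}.$$
It follows that $|v|\le C_2\mathcal N$ for some $C_2\ge1$ depending only on $\gamma$.

Including the block $bQ_k$ changes $\mathcal N$ by at most $b\sqrt{C_1}|v|$. Choose $\lambda=2C_2$, and then choose $\eta_0$ so that $b\sqrt{C_1}\le1/(2C_2)$. We obtain
$$\eta_d|v|\le\|(\Pi_{d'}E_kv)_k\|_*\le7\lambda\eta_d|v|.$$
Since $\|v\|_{-\gamma}\le d^{-\gamma}|v|\le6^\gamma\|v\|_{-\gamma}$, C4 holds with $\kappa_0=7\lambda6^\gamma$. ∎

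**Proof of Proposition 1.** Let $c^\circ=\Pi_d\theta\in\Theta_d$ and $\mu_k(c)={\rm E}g_k(c)$. By Lemma 1,
$$\mu_k(c)=L_w\{\Omega_k(\theta-L_z^\top c)+\Omega_k(\theta^{(k)}-\theta)-\Gamma_kL_z^\top c\}. \tag{S4}$$
Since $\|c^\circ\|_\alpha\le1$, the same lemma gives, for every $s\ge0$,
$$\|\theta-L_z^\top c^\circ\|_{-s}\le d^{-r-s}+CJ^{-\alpha}(J/2)^{-s}. \tag{S5}$$
By taking $A_0$ large, we may assume that $\|R_z\|$ and $\|R_w\|$ are smaller than any given constant depending on $\kappa$.

For the halves $i=1,2$, write
$$\xi_{k,i}(c)=g_{k,i}(c)-\mu_k(c)=\xi_{k,i,0}+\sum_{m=1}^dc_m\xi_{k,i,m}.$$
The coefficients are centered averages of $wY$ and of $-wz_m$. By C1, Lemma 1 and the Cauchy–Schwarz inequality,
$${\rm var}(\xi_{k,i,m})\preceq Cn^{-1}\omega_d\omega_mI,\qquad0\le m\le d. \tag{S6}$$

*Local and pooled estimators.* Let a bar denote the average over datasets and halves, and put $v=\hat c_{P,d}-c^\circ$. By C2 and the smallness of $R_z$ and $R_w$,
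$$|\bar\mu(\hat c_{P,d})-\bar\mu(c^\circ)|=|L_w(\bar\Omega+\bar\Gamma)L_z^\top v|\ge|v|/(2\kappa).$$
By (2), the left side is at most $2|\bar\mu(c^\circ)|+2\sup_{\Theta_d}|\bar\xi(c)|$. Equations (S4) and (S5) give
$$|\bar\mu(c^\circ)|\le C(d^{-r}+J^{-\alpha}+h+\tau).$$
Lemma 2 and (S6) give ${\rm E}\sup_{\Theta_d}|\bar\xi(c)|^2\le Cd\omega_d/N$. Since $|c^\circ-\theta|\le d^{-r}$, the pooled bound follows. The same argument with $\mathcal D^{(0)}$ alone proves the local bound, in which $h$ does not appear.

*Control-variates estimator: deterministic terms.* Write $\hat c=\hat c_{C,d}$, $v=\hat c-c^\circ$, $\mu=(\mu_k)_k$ and $\xi_i=(\xi_{k,i})_k$. Letting the projection dimension grow in C4, and then using continuity, gives $\|(\Omega_ky)_k\|_*\le\kappa\eta\|y\|_{-\gamma}$ for all $y\in\ell^2$.

The seminorm ignores common terms, so within it we may replace $\Gamma_k$ by $\Gamma_k-\Gamma_0$. Thus (S4) and (S5) imply
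$$\|\mu(c^\circ)\|_*\le C\eta_d\{d^{-r}+H_2(d)^{1/2}\}. \tag{S7}$$

The support of $R_z^\top v$ lies above $J/2\ge d$, so $\|R_z^\top v\|_{-\gamma}\le\|R_z\|\|v\|_{-\gamma}$. By C4,
$$\|(L_w\Omega_kL_z^\top v)_k\|_*\ge\eta\|v\|_{-\gamma}\big(1-\kappa\|R_w\|-\kappa\|L_w\|\|R_z\|\big)\ge\eta_d|v|/2.$$
Using C3 and $|v|\le2$, we conclude that
$$\eta_d|v|\le2\|\mu(\hat c)-\mu(c^\circ)\|_*+Ch. \tag{S8}$$

*Control-variates estimator: random terms.* The criterion in (3) equals
$$\|\mu(c)\|_*^2+\langle\mu(c),\xi_1(c)+\xi_2(c)\rangle_*+q(c),\qquad q(c)=\langle\xi_1(c),\xi_2(c)\rangle_*.$$
In the Hilbert space of tuples modulo constant tuples, let $\Pi$ be the orthogonal projection onto the span of $\{\mu(c):c\in\mathbb R^d\}$. This span is nonrandom and has dimension at most $d+1$. Define
$$W_1=\sup_{c\in\Theta_d}\|\Pi\{\xi_1(c)+\xi_2(c)\}\|_*,\qquad W_2=\sup_{c\in\Theta_d}|\nabla q(c)|.$$

For a fixed tuple $f$, independence across datasets and (S6) give
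$${\rm E}\langle f,(\xi_{k,i,m})_k\rangle_*^2\le CN^{-1}\omega_d\omega_m\|f\|_*^2. \tag{S9}$$
Summing over an orthonormal basis of the range of $\Pi$ and applying Lemma 2 yields ${\rm E}W_1^2\le Cd\omega_d/N$.

The two halves are independent, so (S9) also applies conditionally to $f=(\xi_{k,1,l})_k$. By (S6), this tuple satisfies ${\rm E}\|f\|_*^2\le Cd\omega_d\omega_l/n$. Hence $q_{lm}=\langle(\xi_{k,1,l})_k,(\xi_{k,2,m})_k\rangle_*$ satisfies
$${\rm E}q_{lm}^2\le C\frac{d\omega_d^2\omega_l\omega_m}{Nn}.$$
Now $\nabla q(c)=\zeta_0+\sum_mc_m\zeta_m$, where $\zeta_m=(q_{lm}+q_{ml})_{l=1}^d$. Lemma 2 gives ${\rm E}W_2^2\le Cd^2\omega_d^3/(Nn)$.

Finally, compare the criterion at $\hat c$ and at $c^\circ$. Since $\Theta_d$ is convex,
$$\|\mu(\hat c)\|_*^2\le\|\mu(c^\circ)\|_*^2+W_1\{\|\mu(\hat c)\|_*+\|\mu(c^\circ)\|_*\}+W_2|v|.$$
Therefore $\|\mu(\hat c)\|_*^2\le3\|\mu(c^\circ)\|_*^2+2W_1^2+2W_2|v|$. Substituting this into (S8) and solving for $|v|$ gives
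$$|v|\le C\Big\{\frac{\|\mu(c^\circ)\|_*+h}{\eta_d}+\frac{W_1}{\eta_d}+\frac{W_2}{\eta_d^2}\Big\}.$$
The last two terms have second moment at most $CH_1(d)$. The claim follows from (S7). ∎

**Proof of Theorem 1(i).** Put $\varrho=(\alpha+\gamma)/(r+\gamma)<1$. The last term of $H_2$ shows that $d_H\le\lceil J^\varrho\rceil$. Also $r\varrho\ge\alpha$. Hence
$$\min(\mathcal F,\mathcal H)\ge\lceil J^\varrho\rceil^{-2r}. \tag{S10}$$
Take $J_0$ so large that $\lceil J^\varrho\rceil\le J/A$.

We first show that ${\rm E}|\hat c_{C,\hat d}-\theta|^2\le C\mathcal H$, by a version of the argument of Lepskii (1991). The loss is at most $4$, so we may assume that $d_H\ge2$. Let $\bar d$ be the largest dyadic integer strictly below $d_H$.

Call a dyadic $d$ *good* if $|\hat c_{C,d}-\theta|\le Ad^{-r}$. The value $d=1$ is always good. For $d\le\bar d$ we have $H(d)<d^{-2r}$, so Proposition 1 gives
$$\Pr(d\text{ is not good})\le\Pr(W_{C,d}>d^{-r})\le d^{2r}H_1(d).$$

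Let $d_2\le\bar d$ be the largest dyadic integer such that $1,2,4,\dots,d_2$ are all good. It passes the comparison in Step 3. Thus $\hat d\ge d_2$, and $|\hat c_{C,\hat d}-\theta|\le3Ad_2^{-r}$. If $d_2<\bar d$, then $2d_2$ is not good. Since $H_1(d)/d$ is nondecreasing,
$${\rm E}d_2^{-2r}\le\bar d^{-2r}+2^{2r}\sum_{\text{dyadic }d\le\bar d}H_1(d)\le\bar d^{-2r}+2^{2r+1}H_1(\bar d)\le C\mathcal H.$$

Now let $\mathbb B$ be the ball in Step 4. We have $S(d_S)\le C\mathcal S$, because $S(1)\le2$ and $S(d)\le2^{2\alpha+1}S(d-1)$ for $d\ge2$. The radius of $\mathbb B$ absorbs the term $\tau+J^{-\alpha}$ in Proposition 1, so
$${\rm E}\,{\rm dist}(\theta,\mathbb B)^2\le C\{d_1^{-2r}+S(d_1)\}\le C(\mathcal S+J^{-2r}).$$
Projection onto $\mathbb B$ is a contraction, and hence
$$|\hat\theta-\theta|\le{\rm dist}(\theta,\mathbb B)+\min\{2A(\tau+J^{-\alpha}),\ |\hat c_{C,\hat d}-\theta|\}.$$
Squaring, taking expectations and using (S10) proves (i). ∎

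**Proof of Theorem 1(ii).** Take $\lambda,\eta_0,\kappa_0$ from Lemma 6. In particular, $\eta_0\le1/24$ and $\kappa_0\ge7$. Put
$$\mathcal M=\max\{\mathcal S,\min(\mathcal F,\mathcal H)\},\qquad d=\max\big(d_0,\lceil\mathcal M^{-1/(2r)}\rceil\big),\qquad\delta=\delta_0d^{-r},$$
where $d_0$ is a large constant and $\delta_0$ is a small one. Since $\mathcal M\le1$, it suffices to prove that $\mathcal R\ge\delta^2/16$. By (S10), we may take $J_0$ so large that $6d\le J/2$ and $a\le1$.

All the models below are Gaussian, with ${\rm var}(\epsilon_j)=\sigma^2$. Unless stated otherwise, ${\rm var}(\varepsilon)=1$. The slopes and $u$ are supported on the first $J/2$ coordinates. The $x_m$ with $m>J/2$ and $m\ne2J$ are independent of all other variables, and their laws are the same under the competing hypotheses.

The functions $\phi_1,\dots,\phi_{J/2}$ are orthonormal on the grid. We can therefore write
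$$Z_j=\sum_{m\le J/2}m^{-\alpha}\tilde z_m\phi_m(t_j)+Z_j',\qquad\tilde z=Lx+u+\tilde\epsilon.$$
Here the $\tilde\epsilon_m$ are independent $N(0,\sigma^2m^{2\alpha}/J)$, and $Z'$ is independent of $(\tilde z,Y)$ with a fixed law. It is enough to prove the bound when $(\tilde z,Y)$ is observed.

Let $E_k^\circ=2\eta s_kD$. Then $\|E_k^\circ\|\le1/4$, and $B+E_k^\circ$ satisfies C4 for every common $B$.

*Case 1: $\mathcal M=\mathcal S$.* Here $S(d)\ge d^{-2r}$. Take $\Omega_k=I+E_k^\circ$ and $U=0$. Let the target slope have entries $\pm\delta/\sqrt d$ on $I_2$ and zero elsewhere.

If $d\omega_d/N\ge d^{-2r}/2$, give every source the same slope as the target. Otherwise both $h^2$ and $d\omega_d/n$ are at least $d^{-2r}/2$, and we give the sources slope zero. In either case C1–C4 hold for small $\delta_0$.

The signs affect neither the law of $\tilde z$ nor the conditional variance of $Y$ given $\tilde z$, which is at least one. Changing the sign at $m$ costs a divergence of at most
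$$\frac{2\delta^2}d\,\frac{{\rm var}(x_m)^2}{{\rm var}(\tilde z_m)}\le\frac{9\delta^2}{d\omega_d}$$
for each affected subject. The total is at most $18\delta_0^2$, and Lemma 3 gives $\mathcal R\ge\delta^2/4$.

In the remaining cases $\mathcal M=\min(\mathcal F,\mathcal H)$, so
$$d^{-r}\le\tau+J^{-\alpha},\qquad H(d)\ge d^{-2r}.$$
The first inequality makes Lemma 5 available whenever $|\Delta|\le\delta$. With $\Omega_k=B_\Delta+E_k$, $\Gamma_k=\Gamma_\Delta$ and slope $\theta_\Delta$, that lemma gives
$${\rm var}(\tilde z)=V+LE_kL^\top,\qquad{\rm cov}(\tilde z,Y)=\tfrac12e_1+LE_k\theta_\Delta,\qquad{\rm var}(Y)=\tfrac54+\theta_\Delta^\top E_k\theta_\Delta. \tag{S11}$$
The matrix $V$ is diagonal, does not depend on $\Delta$, and has $V_{mm}\ge\omega_m$. The second inequality shows that at least one of the following three cases holds.

*Case 2: $\eta=0$, or $h^2/\eta_d^2\ge d^{-2r}/3$.* Use $E_k=E_k^\circ$. The first model is (S11) with $\Delta=0$. The second has the covariances $\Omega_k=B_\Delta+E_k^\circ$ and $\Gamma_\Delta$ for $\Delta=\delta e_d$, and slopes $\theta^{(k)}=\theta_\Delta-v_k$. Here $v_k\in{\rm span}(e_1,e_d)$ solves
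$$L\Omega_kv_k=E_k^\circ\Delta.$$

The operator $L\Omega_k$ maps this plane into itself and differs there from the identity by at most $\|L\|/2\le3/4$. So $v_k$ exists, and $|v_k|\le8\eta_d\delta\le\delta/2$. For small $\delta_0$, the slopes satisfy C2 and differ from each other by at most $16\eta_d\delta\le h$.

By (S11), the two models have the same ${\rm var}(\tilde z)$ and ${\rm cov}(\tilde z,Y)$ in every dataset. In both, $x^\top\theta^{(k)}$ has variance at most one. We can therefore choose ${\rm var}(\varepsilon)\in[0,2]$ in each dataset of the second model so that ${\rm var}(Y)$ also agrees. The data then have the same law, while the target slopes are at least $\delta/2$ apart. Hence $\mathcal R\ge\delta^2/16$.

*Case 3: $J^{-2\alpha}(2d/J)^{2\gamma}\ge d^{-2r}/3$.* The first model has $\Omega_k=I+E_k^\circ$, $U=0$ and common slope $e_1/2$. Let $\Delta=\delta e_d$ and $T=T_\Delta$. In the second model, replace $x$ by $Tx$ and the slope by $\theta_\Delta$. By (S1), the observations are unchanged.

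It remains to check that the second model belongs to $\mathcal P$. Put $t=2\delta/a$. In the present case $t\le C\delta_0(d/J)^\gamma$, so $\|T-I\|\le C\delta_0$ and C2 holds. For every $v$,
$$|D(T^\top-I)v|=td^{-\gamma}|v_{2J}-av_1|\le td^{-\gamma}\{(2J)^\gamma+1\}|Dv|\le C\delta_0|Dv|.$$
Consequently, for small $\delta_0$,
$$|(TDT^\top-D)v|\le\|T\|\,|D(T^\top-I)v|+\|T-I\|\,|Dv|\le|Dv|/2.$$
The new covariances are $TT^\top+2\eta s_kTDT^\top$, so they satisfy C4. Hence $\mathcal R\ge\delta^2/4$.

*Case 4: $\eta>0$ and $H_1(d)\ge d^{-2r}/3$.* Let $\Delta$ have entries $\pm\delta/\sqrt d$ on $I_2$ and zero elsewhere. Use (S11) with the random $E_k$ of Section A.2, taking $V_k$ to be the $I_1$ block of $V+\lambda\eta s_kD$. Thus $V_k={\rm var}(\tilde z_{I_1})$ and $V_k\succeq\omega_dI/2$.

The assumption of this case implies $K+1\le N\le Cd^{2r+2+6\alpha}b^{-4}$. Also $b^{-4}e^{-d/(128b^2)}\le Ce^{-d}$ for $b\le1/24$. So (S3) is at most $1/32$ when $d_0$ is large. Outside that event, the model belongs to $\mathcal P$ for every $\Delta$.

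We now integrate out $G_k$ in one dataset. Replace $Y$ by its residual $Y'$ from the population regression on $\tilde z_1$. By (S11), the regression coefficient depends on neither $\Delta$ nor $G_k$. The coordinates of $\tilde z$ outside $I_1\cup I_2$ are then independent of $(\tilde z_{I_1},\tilde z_{I_2},Y')$ and have a fixed law, so they can be discarded.

Let $y=(\tilde z_{I_2}^\top,Y')^\top$, and let $P=\binom{I}{\Delta^\top}$, of size $(d+1)\times d$. Equations (S2) and (S11) give
$${\rm cov}(y,\tilde z_{I_1})=bPG_k,\qquad{\rm var}(y)=\Sigma+b^2PQ_kP^\top.$$
Here $\Sigma$ is diagonal and free of $\Delta$ and $G_k$. Its entries are $V_{mm}$, $m\in I_2$, followed by
$$\upsilon=1+\frac\chi4-\frac{\chi^2}{4\,{\rm var}(\tilde z_1)},\qquad\chi=1+\lambda\eta s_k.$$
Since $\chi\le{\rm var}(\tilde z_1)$, we have $\upsilon\ge1$.

Put $q=V_k^{-1}\tilde z_{I_1}$. It has law $N(0,V_k^{-1})$ and is independent of $G_k$. By the definition of $Q_k$,
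$$y\mid q,G_k\ \sim\ N\big(bPG_kq,\ \Sigma-b^2\bar t_kPP^\top\big). \tag{S12}$$
This conditional covariance is positive definite and does not involve $G_k$. We use (S12) to define the law of the data for every $G_k$, including those in the exceptional event. Let $P_\Delta$ be the resulting mixture law of all the datasets.

Given the vectors $q_1,\dots,q_n$ of the $n$ subjects, $(y_1,\dots,y_n)$ is centered Gaussian under $P_\Delta$, with covariance
$$I_n\otimes\Sigma+M\otimes PP^\top,\qquad M_{ij}=b^2\big(p^{-1}q_i^\top q_j-\bar t_k1_{\{i=j\}}\big).$$
Let $t_1,\dots,t_n$ now denote the eigenvalues of $M$. They are at least $-2b^2\ge-1/4$. The matrix $M+b^2\bar t_kI_n$ is positive semidefinite, with expected trace $nb^2\bar t_k$. The entries of $M$ have mean zero and variance at most $2b^4{\rm tr}(V_k^{-2})/p^2$. Therefore
$${\rm E}\sum_i|t_i|\le\frac{4nb^2}{\omega_d},\qquad{\rm E}\sum_it_i^2\le\frac{2n^2b^4}{d\omega_d^2}. \tag{S13}$$

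Rotate the subjects by the eigenvectors of $M$, which do not depend on $\Delta$. This gives independent Gaussian vectors with covariances $\Sigma+t_iPP^\top$. In such a vector, with eigenvalue $t$, the first $d$ coordinates are independent with variances $V_{mm}+t$. Given them, the last coordinate has regression coefficients $t\Delta_m/(V_{mm}+t)$ and variance
$$\upsilon+\sum_{m\in I_2}\frac{tV_{mm}\Delta_m^2}{V_{mm}+t}\ge\frac12.$$
This variance does not depend on the signs. Changing the sign at $m$ therefore costs a divergence of at most
$$\frac{4\delta^2}d\,\frac{t^2}{V_{mm}+t}\le\frac{8\delta^2}d\min\Big(|t|,\frac{t^2}{\omega_d}\Big).$$

Sum over the eigenvalues and the independent datasets, and use (S13). For indices $\Delta,\Delta'$ that differ in one sign,
$${\rm KL}(P_\Delta,P_{\Delta'})\le C\delta^2\min\Big(\frac{N\eta_d^2}{d\omega_d},\frac{Nn\eta_d^4}{d^2\omega_d^3}\Big)\le\frac{2C\delta^2}{H_1(d)}\le6C\delta_0^2.$$
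For small $\delta_0$, Lemma 3 shows that the average risk under the mixtures is at least $\delta^2/4$.

Any estimator of $\Delta$ may be projected onto the cube $[-\delta/\sqrt d,\delta/\sqrt d]^d$ without increasing its loss, after which the loss is at most $4\delta^2$. The exceptional event thus contributes at most $\delta^2/8$ to the average risk. All the remaining models lie in $\mathcal P$, so $\mathcal R\ge\delta^2/8$. ∎

**Proof of Corollary 1.** If $\eta=0$, then $\mathcal H=1$, while always $\mathcal F\le2$. This gives (a).

In (b), $S(d)$ and $H_1(d)$ tend to zero for each $d$ as $n\to\infty$. Thus $\mathcal S\to0$, and eventually $\mathcal H\asymp J^{-2r\varrho}$, which is at most $\mathcal F$. The statement about the exponent follows from $r\varrho-\alpha=\gamma\nu/(r+\gamma)$.

For (c), note that $S\le H$ and that $\mathcal F$ is bounded away from zero. So $\mathcal R\to0$ if and only if $\mathcal H\to0$. Since $H(1)\le H(d)\le d^{2+6\alpha+4\gamma}H(1)$, this is equivalent to $H(1)\to0$. That is the stated condition, because $Nn\asymp Kn^2$ and $(N\eta^2)^2\ge Nn\eta^4$.

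Part (d) follows from (4). The inequality $(Nn)^{-r/(r+1)}\le N^{-2r/(2r+1)}$ is equivalent to $K+1\le n^{2r}$. ∎
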